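# Kernel online learning with a logarithmic snapshot memory

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask how much a kernel online learner must remember in order to reach an optimization gap $\varepsilon$. DualSVRG (Le et al. 2022) combines a snapshot of the stream with order $d/\varepsilon^2$ random features, and its guarantee concerns an exact kernel expansion that it generates but does not store. We propose *StackSVRG*, which generates such an expansion from a stack of snapshots alone. For every bounded kernel and every smooth convex loss, its gap decreases *exponentially* in the number of stored instances. It attains the optimal $\mathcal O(1/(\lambda T))$ rate, with no additive term, while storing $\mathcal O(\kappa\log^3T)$ instances, where $\kappa$ is the condition number. To our knowledge, all earlier guarantees of this generality need memory polynomial in $1/\varepsilon$. We also prove a lower bound for learners that access the data through the kernel. For the smoothed hinge loss and fixed $\lambda$, the necessary and sufficient memory is $\log(1/\varepsilon)$, up to a factor of order $(\log\log(1/\varepsilon))^2$.

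**Keywords** Kernel online learning · Variance reduction · Multilevel Monte Carlo · Memory lower bounds

## 1 Introduction

Many learning problems ask for the minimizer of an expected loss plus a quadratic regularizer. On a stream of $T$ instances, stochastic gradient descent (SGD) solves such problems at the rate $\mathcal O(1/T)$ (Rakhlin et al. 2012). Variance reduction gives linear convergence on a fixed training set (Johnson and Zhang 2013), and its streaming versions refine the dependence of the $1/T$ rate on the problem instance (Frostig et al. 2015; Jiang and Pananjady 2026). All of these methods keep their current iterate in memory.

With a kernel, the iterate gains a support vector at every round, which is the *curse of kernelization*. The usual remedy is to keep a compressed iterate, by means of a budget (Wang et al. 2012), random features (Rahimi and Recht 2007; Dai et al. 2014), or both (Le et al. 2016). Le et al. (2022) added a snapshot memory and a variance-reduced update to obtain DualSVRG. Their main theorem states linear convergence up to an additive gap, and making this gap small takes a polynomially large state.

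In this paper we show that the learner need not keep any version of the iterate. To compute a coefficient, it only needs the value of a good model at one instance. It can therefore hold that instance, learn a fresh model from the following part of the stream, and add up the contributions of that model's terms as they are produced. We organize this recursion so that it has logarithmic depth and uses only a constant factor more data than SGD. Our contributions are as follows:

- We propose StackSVRG and prove that $B$ stored instances give a gap $e^{-\Omega(B/\kappa)}$, and that $\mathcal O(\kappa\log^3T)$ stored instances give the optimal rate. The bounds do not involve the input dimension or the kernel spectrum. The kernel need not be shift-invariant and the loss need not be Lipschitz.
- We prove that every kernel-based learner storing $B$ instances has worst-case gap at least $\lambda e^{-\mathcal O(B\log^2(2B))}$, even with unlimited data and computation. The exponential decay is thus optimal up to logarithmic factors in the exponent, for fixed $\lambda$.

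## 2 Related background

### 2.1 Kernel learning with a compressed model

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel with feature space $\mathcal H$, and write $\mathbf w(x)=\langle\mathbf w,\Phi(x)\rangle$.

Truncation (Kivinen et al. 2004), budgeted SGD (Wang et al. 2012) and sparse projection (Koppel et al. 2019) restrict the model to $B$ support vectors. Any such method needs $B=\Omega(1/\varepsilon)$ in the worst case. To see this, take $2B$ equally likely orthonormal points, the loss $-L\mathbf w(x)$ and the regularizer $\frac\lambda2\|\mathbf w\|^2$. Every optimal coefficient is $L/(2\lambda B)$, and omitting $B$ of them costs $L^2/(8\lambda B)$.

Other compressions also have polynomial size. Doubly stochastic gradients keep one coefficient per round (Dai et al. 2014). Kernel thinning replaces $T$ points by about $\sqrt T$ (Dwivedi and Mackey 2024), and has recently been used inside iterative optimization (Chen et al. 2026). Methods that exploit spectral decay can be smaller (Calandriello et al. 2017; Jézéquel et al. 2019), but only under conditions on the kernel and the data. For the Gaussian kernel on a bounded subset of $\mathbb R^d$, their size is a power of $\log T$ with an exponent proportional to $d$. Cesa-Bianchi et al. (2015) and Fernández et al. (2019) proved lower bounds for a different resource, the number of kernel evaluations.

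### 2.2 Dual space SVRG

DualSVRG stores the last $m$ instances, some support vectors, and a vector of $D$ Fourier features. The coefficients that it computes define an exact model $\mathbf w_t=\sum_{i\le t}\alpha_i\Phi(x_i)$, which is not stored. For an $L$-Lipschitz and $M$-smooth loss with objective $\mathcal J$, Theorem 2 of Le et al. (2022) bounds the expected gap of this exact model, after $r$ periods of $n$ steps of size $\eta$, by

$$\rho^r\big(\mathcal J(\mathbf 0)-\mathcal J(\mathbf w^*)\big)+\frac{2(6L^2+12M)\eta}{m(1-\rho)},\qquad\rho<1.\tag{1}$$

Their Corollary 1 makes both the last term and the feature error at most $\varepsilon$. Its probability bound requires $D=\Omega\big(dL^2/(\lambda\varepsilon)^2\big)$.

### 2.3 Variance reduction and multilevel estimation

Our method builds on three known ideas. The first is to minimize a small-sample objective after a linear correction, as in DANE (Shamir et al. 2014), a batch relative of SVRG. We analyze this step by replace-one stability (Bousquet and Elisseeff 2002). The second is multilevel Monte Carlo (Giles 2008), which estimates a telescoping sum using few samples of its expensive terms. Asi et al. (2021) applied it to minimizers of strongly convex functions. The third is the recursion of multilevel Picard methods for semilinear PDEs (Hutzenthaler et al. 2020), in which each level calls independent copies of all lower levels.

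A direct Picard iteration of our optimality condition need not contract when $M>\lambda$. The new step is to evaluate every recursive call on two snapshots. This divides both its bias and its noise by the snapshot size.

## 3 Stacked SVRG for kernel online learning

### 3.1 Optimization problem setting

Instances $z=(x,y)$ arrive i.i.d. from a distribution $\mathbb P$. We minimize

$$\mathcal J(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E\,\ell(\mathbf w(x),y).$$

We assume that $K(x,x)\le1$, that $\ell(\cdot,y)$ is convex with an $M$-Lipschitz derivative $\ell'$, and that $\mathbb E|\ell(0,y)|$ and $\mathbb E\,\ell'(0,y)^2$ are finite. Let $\mathbf w^*$ be the minimizer, and define

$$\operatorname{gap}(\mathbf w)=\mathcal J(\mathbf w)-\mathcal J(\mathbf w^*),\qquad\kappa=\max\{1,M/\lambda\},$$

$$a_{\mathbf w}(z)=\ell'(\mathbf w(x),y),\qquad a^*=a_{\mathbf w^*},\qquad\sigma^2=\|a^*\|_{\mathbb P}^2,$$

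where $\|\cdot\|_{\mathbb P}$ is the $L^2(\mathbb P)$ norm. If the loss is $L$-Lipschitz, then $\sigma\le L$.

**Definition 1** A *$B$-memory learner* reads $z_1,\dots,z_T$ once and keeps at most $B$ instances between rounds. A discarded instance cannot be recovered. The learner sees labels, and it accesses inputs only through kernel values among the stored instances and the current one. It may be randomized. Its output is $\mathbf w=\sum_t\alpha_t\Phi(x_t)$.

The learner is *frugal* if it keeps only $\mathcal O(B)$ further numbers and writes each $\alpha_t$ to a write-only output when it discards $z_t$.

Our method is frugal. Our lower bound also covers learners that remember every number they have seen and choose all coefficients at the end.

### 3.2 Models as streams

A procedure *emits* a model if it produces its terms $(x_t,\alpha_t)$ one at a time. A receiver holding a point $x$ obtains $\mathbf w(x)$ exactly by accumulating $\alpha_tK(x_t,x)$ in one number. In particular, test points known in advance cost one memory slot each. Strong convexity gives $(\mathbf w(x)-\mathbf w^*(x))^2\le2\operatorname{gap}(\mathbf w)/\lambda$.

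For test points that arrive later, the output can be saved externally or compressed. For example, for a continuous shift-invariant kernel with $K(x,x)=1$, one can accumulate $\tilde{\mathbf w}=\sum_t\alpha_t\tilde\Phi(x_t)$ with $D$ Fourier features. These features play no part in training. Given $\mathbf w$, the prediction $\tilde{\mathbf w}^\top\tilde\Phi(x)$ is therefore an average of $D/2$ independent copies of $\sum_t\alpha_t\cos(\omega^\top(x_t-x))$. Each copy has mean $\mathbf w(x)$ and second moment at most $\mathbb E_\omega|\sum_t\alpha_te^{i\omega^\top x_t}|^2=\|\mathbf w\|^2$. The added mean squared error is at most $2\|\mathbf w\|^2/D$.

### 3.3 The proposed method

The basic operation is a *correction step*. Its inputs are a snapshot $S=(z_1,\dots,z_m)$, a function $\bar a$ approximating $a^*$, and a vector $\mathbf v$ approximating $\mathbb E[\bar a(z)\Phi(x)]$. It runs gradient descent on

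$$F_S(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\langle\mathbf v,\mathbf w\rangle+\frac1m\sum_{i=1}^m\big[\ell(\mathbf w(x_i),y_i)-\bar a(z_i)\mathbf w(x_i)\big],$$

starting at $-\mathbf v/\lambda$, with step size $1/(\lambda(\kappa+1))$, for $\lceil2(\kappa+1)\ln m\rceil$ steps. In terms of coefficients, we start from $c=0$ and update all $i$ simultaneously:

$$\mathbf w=-\frac{\mathbf v}\lambda-\frac1{\lambda m}\sum_{i=1}^mc_i\Phi(x_i),\qquad c_i\leftarrow\frac{\kappa c_i+a_{\mathbf w}(z_i)-\bar a(z_i)}{\kappa+1}.\tag{2}$$

This computation uses the values of $\bar a$ and $\mathbf v$ on $S$ only.

Algorithm 1 builds $\bar a$ and $\mathbf v$ from less accurate runs of itself. For a parameter $\delta\in(0,1]$, the numbers of repetitions are

$$N_{r,0}=8^r,\qquad N_{r,l}=\Big\lceil\frac\delta4\big(8(1+\delta)\big)^{r-l}\Big\rceil\quad(1\le l<r).$$

**Algorithm 1** StackSVRG$(r)$

1. Read a snapshot $S$ of $m$ new instances. Set $\bar a=0$ and $\mathbf v=\mathbf 0$. Only their values on $S$ are stored.
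2. For $l=0,\dots,r-1$, repeat the following $N=N_{r,l}$ times:
   - (a) Read a snapshot $S'$ of $m$ new instances.
   - (b) Call StackSVRG$(l)$ and evaluate the emitted model $\mathbf u$ on $S\cup S'$.
   - (c) If $l=0$, set $\Delta=a_{\mathbf u}$. Otherwise call StackSVRG$(l-1)$, evaluate the emitted model $\mathbf u'$ on $S\cup S'$, and set $\Delta=a_{\mathbf u}-a_{\mathbf u'}$.
   - (d) Add $\Delta/N$ to $\bar a$, and add $\frac1{mN}\sum_{z\in S'}\Delta(z)\Phi(x)$ to $\mathbf v$.
   - (e) Emit each $z\in S'$ with coefficient $-\Delta(z)/(\lambda mN)$, and discard $S'$.
3. Run the correction step (2). Emit each $z_i\in S$ with coefficient $-c_i/(\lambda m)$, and discard $S$.

The terms emitted in step 2(e) sum to $-\mathbf v/\lambda$, so each call emits exactly the model in (2). A call emits only to its caller. Instances read by inner calls have coefficient zero in the final output.

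### 3.4 The role of memory and comparison to DualSVRG

DualSVRG uses its snapshot to average recent gradients. We use snapshots as places to evaluate models that are too large to store. The pair $(\bar a,\mathbf v)$ takes the place of the SVRG checkpoint and its full gradient. Since the same $\Delta$ enters both, the error of an inner call cancels in the mean of $\nabla F_S$. Only its sampling fluctuation over the two snapshots remains.

Two cautions are needed when comparing with (1).

First, no method beats the rate $1/T$ in the worst case. Take a single input with $K(x,x)=1$, labels $\pm1$, and $\ell(u,y)=-Lyu$. Then $\sigma=L$ and $\operatorname{gap}(\mathbf w)=\frac\lambda2(\mathbf w(x)-L\,\mathbb Ey/\lambda)^2$. The minimax squared error for estimating $\mathbb Ey$ from $T$ labels is $(1+\sqrt T)^{-2}$ (Hodges and Lehmann 1950). Hence every learner satisfies

$$\sup_{\mathbb P}\mathbb E\operatorname{gap}(\mathbf w)\ge\frac{\sigma^2}{8\lambda T}.\tag{3}$$

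With $m=n$, $\eta=8/(\lambda n)$ and $r=\lceil2\log_2n\rceil$, bound (1) would be $\mathcal O(\log^2T/T^2)$. Its factor $1/m$ therefore cannot hold for all $m$.

Second, the additive gap cannot vanish with $\eta$ while $D$ is fixed. Take two equally likely positive instances with Gaussian kernel value $k$, the smoothed hinge loss of Sect. 4, and $\lambda=1$. Both optimal coefficients equal $1/(3+k)$. With the always-move oracle, DualSVRG sees $k$ only through its $D$-feature estimate, so it cannot recover them to arbitrary accuracy.

We therefore compare with Corollary 1 of Le et al. (2022), in which $D$ grows as $d/\varepsilon^2$. Our proofs do not use their results.

### 3.5 Convergence analysis

The analysis has two steps, and the proofs are in Appendix A.

- Theorem 1 shows that a correction step divides the squared error of $\bar a$ by $m$.
- Theorem 2 shows that this gain pays for the recursion. Corollary 1 restates the result for a given memory or a given stream length.

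**Theorem 1** *Let $m\ge8\kappa$, and fix $\mathbf v\in\mathcal H$ and $\bar a\in L^2(\mathbb P)$. For $S\sim\mathbb P^m$, the output of the correction step satisfies*

$$\mathbb E\operatorname{gap}(\mathbf w)\le\frac5\lambda\Big(\big\|\mathbf v-\mathbb E[\bar a(z)\Phi(x)]\big\|^2+\frac{\|\bar a-a^*\|_{\mathbb P}^2}m\Big).$$

**Theorem 2** *Let $\delta\in(0,1]$, $m=\lceil3200\kappa/\delta^2\rceil$ and $r\ge0$. StackSVRG$(r)$ is a frugal $(2r+1)m$-memory learner. It reads at most $4m\,8^r(1+\delta)^{2r}$ instances, and it uses $\mathcal O(m\kappa\log m)$ kernel evaluations and other operations per instance, amortized. Its output $\mathbf W_r$ satisfies*

$$\mathbb E\operatorname{gap}(\mathbf W_r)\le\frac{80\sigma^2}{\lambda m}\,8^{-r}.$$

**Corollary 1** *For suitable $r$, StackSVRG has the following guarantees.*

(1) *Let $\delta=1$. For every $B\ge m$, it stores at most $B$ instances and achieves*

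$$\mathbb E\operatorname{gap}\le\frac{\sigma^2}\lambda\exp\Big(-\frac B{\lceil3200\kappa\rceil}\Big).$$

(2) *For every $\delta\in(0,1]$ and $T\ge4m$, it reads at most $T$ instances, stores at most $m\ln T$, and achieves*

$$\mathbb E\operatorname{gap}\le\frac{2560\,\sigma^2}{\lambda T^{1-\delta}}.$$

(3) *In particular, if $\delta=1/\ln T$ and $T\ge4m$, it stores $\mathcal O(\kappa\log^3T)$ instances and achieves*

$$\mathbb E\operatorname{gap}\le\frac{7000\,\sigma^2}{\lambda T}.$$

By Eq. (3), the last rate is optimal up to a constant, even among learners with unlimited memory. When $T<4m$, the whole stream fits in the stated memory. An unknown horizon is handled by restarting on segments of doubling length.

## 4 A lower bound on the memory

We now show that the memory must grow almost logarithmically. We use the smoothed hinge loss (Shalev-Shwartz and Zhang 2013), for which $L=M=1$:

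$$\ell(u,y)=h(yu),\qquad h(u)=\begin{cases}\frac12-u,&u\le0,\\ \frac12(1-u)^2,&0\le u\le1,\\ 0,&u\ge1.\end{cases}$$

**Theorem 3** *There is an absolute constant $C$ with the following property. For every $B\ge1$ and $\lambda\in(0,1]$, there are a kernel with $K(x,x)=1$ and a finitely supported distribution on which every $B$-memory learner, for every $T$, satisfies*

$$\mathbb E\operatorname{gap}(\mathbf w)\ge\lambda\exp\big(-CB\ln^2(2B)\big).$$

Solving this bound and Corollary 1(1) for $B$ gives the following.

**Corollary 2** *Fix $\lambda\in(0,1]$ and the smoothed hinge loss. Let $B^*(\varepsilon)$ be the least $B$ for which some $B$-memory learner has expected gap at most $\varepsilon$ for all distributions and all kernels with $K(x,x)\le1$. As $\varepsilon\to0$,*

$$\Omega\Big(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\Big)\le B^*(\varepsilon)\le\mathcal O\big(\kappa\log(1/\varepsilon)\big).$$

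The proof of Theorem 3 is in Appendix B. We build a distribution from a parity circuit, so that the optimal model carries a small signal up to the output coordinate. A learner with little memory cannot determine the sign of any instance in that coordinate. The hidden signs follow the gadgets of Cai et al. (1992), and the circuit is wired with the polynomial set system of Kautz and Singleton (1964). The nested-interval argument is in the spirit of pebbling lower bounds (Paul et al. 1977).

## 5 Conclusion, limitation, and future work

We have shown that a stack of snapshots suffices to train an exact kernel model at the optimal rate with polylogarithmic memory. For fixed $\lambda$, we have determined the memory needed for a given accuracy up to doubly logarithmic factors.

The result concerns the memory used for training. As in DualSVRG, the exact model is not held by the learner, and Sect. 2.1 shows that it can need $\Omega(1/\varepsilon)$ support vectors. Our method also does not predict each instance at the moment of its arrival. The bounds hold in expectation, for i.i.d. data and exact arithmetic. The constants are large, and we report no experiments. The lower bound applies to learners that see inputs through the kernel, so it does not cover explicit random features.

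Two questions remain open: the optimal dependence of the memory on $\kappa$, and whether $\log^3T$ in Corollary 1(3) can be reduced to $\log T$.

## Appendix A: Proofs for Sect. 3

Define

$$\mathcal D_z(\mathbf w)=\ell(\mathbf w(x),y)-\ell(\mathbf w^*(x),y)-a^*(z)\big(\mathbf w(x)-\mathbf w^*(x)\big)\ge0.$$

The optimality condition $\lambda\mathbf w^*+\mathbb E[a^*(z)\Phi(x)]=0$ gives

$$\operatorname{gap}(\mathbf w)=\tfrac\lambda2\|\mathbf w-\mathbf w^*\|^2+\mathbb E_z\mathcal D_z(\mathbf w).\tag{4}$$

Every nonnegative $\beta$-smooth function $f$ satisfies

$$\|\nabla f(u)\|^2\le2\beta f(u),\qquad f(u')\le2f(u)+\beta\|u'-u\|^2.\tag{5}$$

The first inequality follows by taking one gradient step. The second follows from the first, smoothness and Young's inequality. Applying (5) to $\mathcal D_z$ as a function of the prediction gives

$$(a_{\mathbf w}(z)-a^*(z))^2\le2M\mathcal D_z(\mathbf w),\qquad\|a_{\mathbf w}-a^*\|_{\mathbb P}^2\le2M\operatorname{gap}(\mathbf w).\tag{6}$$

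### A.1 Proof of Theorem 1

Put $R=\|\bar a-a^*\|_{\mathbb P}^2$, $\mathbf b=\mathbf v-\mathbb E[\bar a\Phi]$ and $\Theta=(\|\mathbf b\|^2+R/m)/\lambda$. Let $\hat{\mathbf w}$ minimize $F_S$. For an independent $z'\sim\mathbb P$, define

$$X_{\rm in}=\mathbb E\,\mathcal D_{z_1}(\hat{\mathbf w}),\qquad X_{\rm out}=\mathbb E\,\mathcal D_{z'}(\hat{\mathbf w}).$$

*Error on the snapshot.* Let $\xi=\nabla F_S(\mathbf w^*)=\lambda\mathbf w^*+\mathbf v+\frac1m\sum_i(a^*-\bar a)(z_i)\Phi(x_i)$. Its mean is $\mathbf b$, so $\mathbb E\|\xi\|^2\le\lambda\Theta$. For every $\mathbf w$,

$$F_S(\mathbf w)-F_S(\mathbf w^*)=\tfrac\lambda2\|\mathbf w-\mathbf w^*\|^2+\frac1m\sum_i\mathcal D_{z_i}(\mathbf w)+\langle\xi,\mathbf w-\mathbf w^*\rangle.$$

At $\hat{\mathbf w}$, strong convexity makes the left side at most $-\frac\lambda2\|\hat{\mathbf w}-\mathbf w^*\|^2$. Young's inequality and exchangeability then give

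$$\tfrac\lambda2\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2+X_{\rm in}\le\frac{\mathbb E\|\xi\|^2}{2\lambda}\le\frac\Theta2.\tag{7}$$

In particular, $X_{\rm out}\le\frac M2\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2$ is finite.

*Error off the snapshot.* Replace $z_1$ by $z'$, and let $\hat{\mathbf w}'$ be the new minimizer. By strong convexity, $\lambda\|\hat{\mathbf w}-\hat{\mathbf w}'\|$ is at most the norm of the new gradient at $\hat{\mathbf w}$. Thus

$$\lambda m\|\hat{\mathbf w}-\hat{\mathbf w}'\|\le|(a_{\hat{\mathbf w}}-\bar a)(z_1)|+|(a_{\hat{\mathbf w}}-\bar a)(z')|.$$

By (6), $(a_{\hat{\mathbf w}}-\bar a)^2(z)\le4M\mathcal D_z(\hat{\mathbf w})+2(a^*-\bar a)^2(z)$. Hence

$$\mathbb E\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le\frac8{\lambda^2m^2}\big(M(X_{\rm in}+X_{\rm out})+R\big).$$

By symmetry, $X_{\rm out}=\mathbb E\,\mathcal D_{z_1}(\hat{\mathbf w}')$. Using (5) and $m\ge8\kappa$,

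$$X_{\rm out}\le2X_{\rm in}+M\,\mathbb E\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le2X_{\rm in}+\tfrac18(X_{\rm in}+X_{\rm out})+\Theta.$$

So $X_{\rm out}\le\frac{17}7X_{\rm in}+\frac87\Theta$. With (4) and (7), this gives $\mathbb E\operatorname{gap}(\hat{\mathbf w})\le\frac{33}{14}\Theta$.

*Error of gradient descent.* The function $F_S$ is $\lambda$-strongly convex and $\lambda(\kappa+1)$-smooth. Each step therefore contracts the distance to $\hat{\mathbf w}$ by $1-1/(\kappa+1)$, and $\|\mathbf w-\hat{\mathbf w}\|\le m^{-2}\|\hat{\mathbf w}+\mathbf v/\lambda\|$. From $\nabla F_S(\hat{\mathbf w})=0$ we get

$$\mathbb E\|\hat{\mathbf w}+\mathbf v/\lambda\|^2\le\frac{4MX_{\rm in}+2R}{\lambda^2}\le\frac{3m\Theta}\lambda.$$

The gap is nonnegative and $2\kappa\lambda$-smooth, so (5) yields $\mathbb E\operatorname{gap}(\mathbf w)\le\big(\frac{33}7+6\kappa m^{-3}\big)\Theta\le5\Theta$. ∎

### A.2 Proof of Theorem 2

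*A recursion for the error.* The order in which instances are read does not depend on the data, and the output of a call depends only on its own segment of the stream. Within one call, therefore, the snapshot $S$, the snapshots $S'$ and the functions $\Delta$ are mutually independent.

Let $g_l=\mathbb E\operatorname{gap}(\mathbf W_l)$, let $V_l=\mathbb E\|\Delta\|_{\mathbb P}^2$ for a repetition at level $l$, and put $V=\sum_{l<r}V_l/N_{r,l}$. For $r\ge1$, the means of the functions $\Delta$ telescope to $\mathbb E\bar a=\mathbb Ea_{\mathbf W_{r-1}}$. Independence, Jensen's inequality and (6) give

$$\mathbb E\|\bar a-a^*\|_{\mathbb P}^2\le2Mg_{r-1}+V.$$

Given all the functions $\Delta$, the vector $\mathbf v-\mathbb E_z[\bar a(z)\Phi(x)]$ is a sum of independent centered terms, one for each instance of each $S'$. Its expected squared norm is at most $V/m$. Since $S$ is independent of $(\bar a,\mathbf v)$, Theorem 1 gives

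$$g_r\le\frac{10}{\lambda m}(Mg_{r-1}+V).\tag{8}$$

*Solving the recursion.* Put $G=80\sigma^2/(\lambda m)$. We prove $g_r\le G8^{-r}$ by induction. Theorem 1 with $\bar a=0$ and $\mathbf v=\mathbf 0$ gives $g_0\le5\sigma^2/(\lambda m)$. By (6) and the induction hypothesis,

$$V_0\le2\sigma^2+4Mg_0\le4\sigma^2,\qquad V_l\le4M(g_l+g_{l-1})\le36MG8^{-l}\quad(1\le l<r).$$

Since $\sum_{j\ge1}(1+\delta)^{-j}=1/\delta$, we obtain $V\le(4\sigma^2+144MG/\delta^2)8^{-r}$. Substituting in (8),

$$g_r\le\Big(\frac{80\kappa}m+\frac12+\frac{1440\kappa}{m\delta^2}\Big)G8^{-r}\le(0.025+0.5+0.45)\,G8^{-r}\le G8^{-r}.$$

*Number of instances.* Let $C_r$ count the snapshots read, including those of inner calls. Then $C_0=1$, and for $r\ge1$,

$$C_r=1+2\cdot8^r+\sum_{l=1}^{r-1}N_{r,l}(1+C_l+C_{l-1}).$$

Put $\beta=8(1+\delta)^2$ and assume $C_l\le4\beta^l$ for $l<r$. For $1\le l<r$ we have $1+C_l+C_{l-1}\le\frac{14}3\beta^l$. Moreover,

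$$\sum_{l=1}^{r-1}N_{r,l}\beta^{l-r}\le\sum_{j\ge1}\Big(\frac\delta4(1+\delta)^{-j}+8^{-j}\Big)=\frac{11}{28}.$$

Hence $C_r\le(\frac{17}8+\frac{11}6)\beta^r\le4\beta^r$.

*Memory and time.* A call with $r\ge1$ holds two snapshots while it runs one call of smaller index. A call with $r=0$ holds one snapshot. So at most $(2r+1)m$ instances are stored. Each stored instance and each active call needs $\mathcal O(1)$ numbers.

An emitted term is evaluated on at most $3m$ points, namely the snapshot $S$ of its own call and the two snapshots of the caller. A correction step, recomputing kernel values as needed, costs $\mathcal O(m^2\kappa\log m)$ for its $m$ instances. ∎

### A.3 Proof of Corollary 1

For part (1), take $r=\lfloor(B/m-1)/2\rfloor\ge B/(2m)-3/2$. Then $8^{-r}\le23e^{-B/m}$, and $80\cdot23<m$.

For part (2), take the largest $r$ with $4m\beta^r\le T$. Then $8^{r+1}\le T$. Since $\ln8>2$, this gives $2r+2\le\ln T$. The memory bound follows, and $(1+\delta)^{2r+2}\le T^\delta$. By maximality of $r$,

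$$T<4m\beta^{r+1}\le32m8^rT^\delta.$$

Substituting in Theorem 2 proves part (2). Part (3) follows from $2560e<7000$. ∎

## Appendix B: Proof of Theorem 3

### B.1 The circuit

Put $k=3B$, and choose a prime $p$ with $20k+12\le p\le40k+24$. We define layers $\mathcal V_0,\dots,\mathcal V_{k+1}$. The layer $\mathcal V_0$ is a single node $o$. The layer $\mathcal V_l$ consists of one private copy of each node of $\mathcal V_{l-1}$, together with a new copy of the plane $\mathbb F_p^2$. Thus $|\mathcal V_l|=1+lp^2\le p^3$.

For each $l\ge1$, assign distinct polynomials of degree at most two over $\mathbb F_p$ to the nodes of $\mathcal V_{l-1}$. For $v\in\mathcal V_{l-1}$, let $\Gamma(v)\subset\mathcal V_l$ consist of the private copy of $v$ and the $p$ points on the graph of its polynomial. Two such sets share at most two points. Join $v$ to $\Gamma(v)$ by a balanced binary tree with root $v$, leaves $\Gamma(v)$, and new *inner nodes*.

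The nodes of $\mathcal V_{k+1}$ are *sources*. Every other node is a *gate* and has two distinct children. The circuit has $N\le p^5$ nodes and depth $H\le(k+1)\lceil\log_2(p+1)\rceil$. *Stage $l$* consists of $\mathcal V_l$ and the inner nodes between $\mathcal V_{l-1}$ and $\mathcal V_l$. The $k+1$ stages are disjoint.

Let $Y$ assign an element of $\mathbb F_2$ to each node. A node $u\ne o$ is a *defect* of $Y$ if

$$Y(u)+\sum_{v\text{ parent of }u}Y(v)=1.$$

The defect set of $Y+Y'$ is the symmetric difference of the two defect sets. We write $|Y|_l$ for the number of ones of $Y$ in $\mathcal V_l$, and put $\theta=4k+4$.

**Lemma 1** *If $Y$ has $f\le2k$ defects in stage $l$ and $|Y|_{l-1}>f$, then $|Y|_l\ge\theta$.*

*Proof.* Call $v\in\mathcal V_{l-1}$ *spoiled* if an inner node of its tree is a defect. Let $F$ be the set of spoiled nodes and $E$ the set of defects in $\mathcal V_l$, so that $|F|+|E|\le f$. The set $U$ of unspoiled nodes with $Y(v)=1$ is nonempty.

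If $v$ is unspoiled, all inner nodes of its tree have the value $Y(v)$. Therefore $Y(u)=1$ whenever $u\notin E$ lies in $\Gamma(v)$ for some $v\in U$ and in no other $\Gamma(v')$ with $v'\in U\cup F$.

If $|U|\ge\theta+2k$, the private copies give at least $\theta$ such nodes. Otherwise, fix $v\in U$. The number of such nodes on its graph is at least

$$p-2(|U|+|F|)-|E|\ge p-2\theta-8k\ge\theta.\qquad∎$$

**Lemma 2** *Let $Y_0=0,Y_1,\dots,Y_T$ be assignments in which consecutive terms differ in at most one node. If $Y_T$ has no defects and $Y_T(o)=1$, then some $Y_t$ has more than $k$ defects.*

*Proof.* Suppose that every $Y_t$ has at most $k$ defects. For $l=1,\dots,k+1$ we find a time interval $[s,t]$ such that $|Y_s+Y_t|_l>2k$ and each of the stages $1,\dots,l$ contains a defect at every time in $[s,t]$. For $l=k+1$ this is a contradiction.

Start from $[0,T]$ if $l=1$, and from the interval for $l-1$ otherwise. In both cases Lemma 1 gives $|Y_s+Y_t|_l\ge\theta$. Call a time in $[s,t]$ *clean* if stage $l$ has no defect at that time. There are three cases.

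- No time is clean. Keep the interval.
- Two successive clean times $c<c'$ have different values on $\mathcal V_l$. Then $Y_c+Y_{c'}$ has no defect in stage $l$ and is nonzero on $\mathcal V_l$, so it is nonzero on $\mathcal V_{l-1}$. Lemma 1 gives $|Y_c+Y_{c'}|_l\ge\theta$. Take $[c+1,c'-1]$, whose endpoints differ on at least $\theta-2>2k$ nodes of $\mathcal V_l$.
- Clean times exist and all have the same values on $\mathcal V_l$. One endpoint differs from these values on at least $\theta/2$ nodes. Take the interval from that endpoint up to, but excluding, the nearest clean time. Its endpoints differ on at least $\theta/2-1>2k$ nodes of $\mathcal V_l$.

In each case the new interval lies in the old one and contains no clean time. ∎

### B.2 The distribution and its optimal model

We use the linear kernel on unit vectors, with one orthonormal vector $e_v$ for each node. All labels are $+1$. An instance has *type* $v$ with probability $\lambda/(2N)$ for each node $v$.

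- If $v$ is a source, then $x=e_v$.
- If $v$ is a gate with children $v',v''$, then $x=(s_ve_v+s_{v'}e_{v'}+s_{v''}e_{v''})/\sqrt3$. The signs are drawn afresh, uniformly subject to $s_vs_{v'}s_{v''}=-1$.

With the remaining probability, $x$ is a fixed unit vector orthogonal to every $e_v$. Its coordinate separates from the rest of the problem, and we ignore it.

**Lemma 3** *The optimal model satisfies $w_o^*\ge(14N)^{-(H+1)}$.*

*Proof.* On the node coordinates, the objective is proportional to

$$Q(\mathbf w)=N\|\mathbf w\|^2+\sum_v\mathbb E\big[h(\langle\mathbf w,x\rangle)\mid\text{type }v\big].$$

Its partial derivatives are $\partial_uQ=2Nw_u-\sum_vq_{v,u}$, where $q_{v,u}=-\mathbb E[h'(\langle\mathbf w,x\rangle)x_u\mid\text{type }v]$ and $|q_{v,u}|\le1$.

Let $\mathbf w$ minimize $Q$ over the nonnegative orthant. Each positive coordinate has $\partial_uQ=0$, so all coordinates are at most $1/2$. All margins are then below $1$, where $h'(t)=-1+(t+|t|)/2$.

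For a source $u$ this gives $q_{u,u}=1-w_u$. Now let $u,u',u''$ be the three coordinates of a gate $v$, in any order. The signs are pairwise independent and have product $-1$. Using $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$, we find

$$q_{v,u}=-\frac{w_u}6+\frac1{12}\Big[\max\{w_u,w_{u'}+w_{u''}\}-\max\{w_u,|w_{u'}-w_{u''}|\}\Big].$$

The bracket is nonnegative, and it is at least $2\min\{w_{u'},w_{u''}\}-w_u$.

If $w_u=0$, all $q_{v,u}$ are nonnegative, so $\partial_uQ\le0$. Constrained optimality gives $\partial_uQ\ge0$. Thus the whole gradient vanishes, and $\mathbf w=\mathbf w^*$.

For a source, $2Nw_u\ge1-w_u-Nw_u/6$, so $w_u\ge1/(14N)$. For a gate whose children both have value at least $\mu$,

$$2Nw_u\ge-\frac{Nw_u}6+\frac{2\mu-w_u}{12},$$

so $w_u\ge\mu/(14N)$. Induction on the depth completes the proof. ∎

### B.3 What the learner can know

Condition on the learner's randomness and on the types of all $T$ instances. For each coordinate $u$ in the support of $x_t$, write its sign as $(-1)^{b_{t,u}}$. The vector $b$ is uniform on the affine space over $\mathbb F_2$ obtained by fixing the forms

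$$\pi_t(b)=\sum_ub_{t,u},$$

which equal $0$ for sources and $1$ for gates.

When $x_t$ arrives, disclose $b_{t,u}+b_{t',u}$ for every stored instance $x_{t'}$ and every common coordinate $u$. These *pair forms* determine all kernel values available to the learner. Which forms are disclosed next is determined by the earlier answers. Given the full record, $b$ is therefore uniform on the affine space that fixes the $\pi_t$ and the disclosed pair forms. All output coefficients are constant on this space.

We claim that, for each instance $i$ of type $o$, the bit $b_{i,o}$ is uniform given the record. Otherwise it is constant on the affine space, and there is an identity of linear forms

$$b_{i,o}=\sum_{t\in A}\pi_t+(\text{a sum of disclosed pair forms})\tag{9}$$

for some $A\subseteq\{1,\dots,T\}$. Let $Y_t(v)$ be the parity of the number of instances of type $v$ in $A\cap\{1,\dots,t\}$. Then $Y_0=0$, and consecutive assignments differ in at most one node.

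Fix $t$ and $u$. Evaluate (9) at the vector whose entries $b_{t',u}$ with $t'\le t$ are one and whose other entries are zero. The first sum on the right becomes

$$Y_t(u)+\sum_{v\text{ parent of }u}Y_t(v).$$

A pair form contributes only if it concerns $u$ and joins an instance up to time $t$ with a later one. In that case, an instance stored between rounds $t$ and $t+1$ has $u$ in its support. There are at most $3B=k$ such coordinates, and no pair form contributes when $t=T$.

For $u\ne o$, the left side of (9) is zero. So every $Y_t$ has at most $k$ defects, and $Y_T$ has none. For $u=o$ and $t=T$, the left side is one, so $Y_T(o)=1$. This contradicts Lemma 2 and proves the claim.

Only instances of type $o$ have a component along $e_o$. By the claim, the coordinate $w_o$ of the output has conditional mean zero. Equation (4) and Lemma 3 give

$$\mathbb E\operatorname{gap}(\mathbf w)\ge\frac\lambda2\,\mathbb E(w_o-w_o^*)^2\ge\frac\lambda2(14N)^{-2(H+1)}.$$

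Since $\ln N=\mathcal O(\ln(2B))$ and $H=\mathcal O(B\ln(2B))$, the theorem follows. ∎
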